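# Subspace Detours Meet Noisy Tensor Isomorphism and Shuffled Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonet et al. (2021) align two data sets lying in unrelated spaces by coupling one subspace of each and extending the coupling by disintegration. We use a loosely analogous scheme, which enlarges a pair of aligned subspaces, to solve the noisy isomorphism problem for random cubic forms. Given two Gaussian symmetric 3-tensors that are correlated through an unknown rotation, we recover the rotation in polynomial time at every fixed positive correlation. The rotation may be replaced by any contraction that retains a fixed fraction of the variance, such as an isometry between two unknown subspaces. We deduce a polynomial-time algorithm for multivariate shuffled regression with an arbitrary permutation, an unknown coefficient matrix and constant signal-to-noise ratio. It applies when the numbers of covariates and responses are comparable and $o(n^{1/6})$, and it reaches the recovery threshold of the problem with known coefficients.

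## 1 Introduction

Deciding whether two cubic forms differ by a change of variables is a basic case of tensor isomorphism (Agrawal and Saxena, 2006; Chen et al., 2024). Real data call for a version that tolerates noise, as in the robust orbit problems of Bürgisser et al. (2024). For random tensors and orthogonal groups, the standard method compares the singular vectors of the flattened tensors. Chizewer et al. (2026) analyse it for the action of one rotation per mode. It depends on eigenvalue gaps, so its guarantees require relative noise that is polynomially small in the dimension. We know of no earlier polynomial-time guarantee at constant noise.

A related question arises in *shuffled regression*, or unlabeled sensing. One observes $X$ and $Y=\Pi XB+\sigma W$, where the permutation $\Pi$ and the matrix $B$ are unknown. Zhang et al. (2022) showed that multiple responses greatly reduce the signal-to-noise ratio needed to identify $\Pi$, using an estimator that is not efficient. The efficient methods require essentially noiseless data (Hsu et al., 2017; Pananjady et al., 2017), or a permutation that fixes a large share of the rows (Slawski et al., 2020; Zhang and Li, 2020). More is known when $B$ is orthogonal (Wang et al., 2022; Gong and Li, 2024). In that case, and in dimension at least polylogarithmic in the sample size, Niu et al. (2026) handle correlations above an explicit constant and Huang et al. (2026) handle every constant correlation. For general $B$, efficient recovery of an arbitrary permutation at constant noise has, to our knowledge, remained open. Li (2025) gave evidence that the problem is hard when there are far fewer responses than covariates.

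This paper treats both questions by repeatedly enlarging a pair of aligned subspaces. The scheme is a loose analogue of *subspace detours* (Muzellec and Cuturi, 2019), in the form with two different subspaces that Bonet et al. (2021) developed for Gromov–Wasserstein problems. Theorem 1 recovers the hidden linear map between two cubic forms at any constant correlation. Theorem 2 applies it to third moments and solves shuffled regression with proportionally many responses. Two ideas are borrowed from other work. Offsetting a decreasing correlation by a rapidly increasing number of features is due to Ding and Li (2023), for matching Wigner matrices. Expansions of tensor invariants over graphs are developed by Kunisky et al. (2024). Ding and Li start by enumerating a few matched vertices, which has no polynomial-time analogue for a rotation. We construct the starting subspaces explicitly, and we control each extension uniformly over all pairs of subspaces.

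## 2 Background

This section recalls subspace detours, defines the model, and states the probabilistic results that we use.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a vector or tensor. A *contraction* is a matrix with $\|M\|\le1$, and $\mathcal B_K$ is the set of $d\times K$ contractions. The Frobenius projection onto contractions, denoted $\operatorname{clip}$, caps the singular values at 1. The letter $c$ denotes absolute constants that may change between occurrences. Constants in $O(\cdot)$ may depend on the fixed parameters $\alpha$ and $\varepsilon$, except in $O(\alpha^{-30})$. Running times count real arithmetic operations, with singular value decomposition as a polynomial-time primitive.

### 2.1 Subspace detours and disintegration

Let $\mu$ and $\nu$ be probability measures on $\mathbb R^p$ and $\mathbb R^q$. A subspace detour selects $E\subset\mathbb R^p$ and $F\subset\mathbb R^q$ and couples the projections $\mu_E$ and $\nu_F$. It then couples the conditional laws $\mu_{E^\perp|E}$ and $\nu_{F^\perp|F}$. Doing so independently gives the Monge–Independent plan, and doing so optimally gives the Monge–Knothe plan. Bonet et al. compute $E$ from $\mu$ alone and $F$ from $\nu$ alone, for instance by PCA, so that each subspace rotates with its data.

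If $\mu$ and $\nu$ are centred with identity covariance, a coupling $\gamma$ has inner-product Gromov–Wasserstein cost
$$\iint(\langle x,x'\rangle-\langle y,y'\rangle)^2\,d\gamma\,d\gamma=p+q-2\|C\|_F^2,\qquad C=\int yx^\top d\gamma .$$
The contraction $C$ is the object we want to recover.

### 2.2 Correlated cubic forms

Let $\mathcal S_p\subset(\mathbb R^p)^{\otimes3}$ be the space of symmetric tensors. Let $\Gamma=\sum_{\tau\in S_3}P_\tau$, where $P_\tau$ permutes the three factors. A random tensor is *standard* if it is centred Gaussian with covariance $\Gamma$, that is, with covariance $6I$ on $\mathcal S_p$.

**Definition 1.** Let $C\in\mathbb R^{q\times p}$ be a contraction. Standard tensors $T\in\mathcal S_p$ and $T'\in\mathcal S_q$ are *$C$-correlated* if they are jointly Gaussian and, viewed as vectors, satisfy $\mathbb E[T'T^\top]=C^{\otimes3}\Gamma$.

**Noisy isomorphism.** If $C=\rho^{1/3}Q$ with $Q$ orthogonal, then
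$$T'=\rho\,Q^{\otimes3}T+\sqrt{1-\rho^2}\,W,\tag{1}$$
where $W$ is standard and independent of $T$.

**Hidden common subspace.** Suppose that $C$ maps $E$ isometrically onto $F$ and vanishes on $E^\perp$. Then the restrictions $T|_E$ and $T'|_F$ are isomorphic, and all other components are independent. This is the analogue of a Monge–Independent plan with unknown subspaces.

Put $d=\max(p,q)$. Our hypothesis is that, for a fixed $\alpha\in(0,1]$,
$$r:=\|C\|_F^2/d\ \ge\ \alpha .\tag{2}$$
In the first example $r=\rho^{2/3}$, and in the second $r=\dim E/d$. We can pad either tensor with independent Gaussian entries and $C$ with zeros. We therefore assume $p=q=d$ in Section 3.

### 2.3 Gaussian tools

**Concentration** (Vershynin, 2018). Let $g$ be a standard Gaussian vector and $s>0$. If $f$ is $L$-Lipschitz, then $f(g)\le\mathbb Ef(g)+L\sqrt{2s}$ with probability at least $1-e^{-s}$. The Hanson–Wright inequality states that
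$$|g^\top Ag-\operatorname{Tr}A|\le c(\sqrt s\,\|A\|_F+s\|A\|)$$
with probability at least $1-2e^{-s}$.

**Wick products** (Janson, 1997, Chapters 3 and 5). For centred jointly Gaussian variables, set
$$:\!\xi_1\cdots\xi_k\!:\ =\sum_P(-1)^{|P|}\prod_{\{a,b\}\in P}\mathbb E[\xi_a\xi_b]\prod_{a\text{ unpaired}}\xi_a ,$$
where $P$ ranges over partial pairings. The *diagram formula* computes the expectation of a product of Wick products. It is the sum, over complete pairings with no pair inside a single Wick product, of the products of the paired covariances. We also use hypercontractivity: a Gaussian polynomial $f$ of degree at most 3 satisfies $\mathbb Ef^4\le 9^3(\mathbb Ef^2)^2$.

**Central limit theorem** (Bonis, 2020, Theorem 1). If $\zeta,\zeta_1,\dots,\zeta_n\in\mathbb R^D$ are i.i.d., centred, with identity covariance and finite fourth moment, then
$$W_2\Big(n^{-1/2}\sum_i\zeta_i,\ \mathcal N(0,I_D)\Big)\le c\,n^{-1/2}D^{1/4}\,\big\|\mathbb E[\zeta\zeta^\top|\zeta|^2]\big\|_F^{1/2}.\tag{3}$$

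## 3 Subspace detours for cubic forms

We first show how a weak alignment of two subspaces gives an alignment of two much larger ones. We then construct a starting pair and iterate until $C$ can be read off.

### 3.1 An analogy with disintegration

In the Gaussian Monge–Knothe map of Bonet et al., the off-diagonal block matches the conditional means of the two measures, which are linear in $x_E$ and $y_F$. After whitening these linear terms vanish, and PCA has no direction to prefer.

The quadratic terms of the conditional means need not vanish. Suppose that $\mu$ has third moment $T$, and let $b(x_E)$ be the conditional mean of $x$ given $x_E$. For $u,u'\in E$,
$$T(\cdot,u,u')=\int b(x_E)\,\langle u,x_E\rangle\langle u',x_E\rangle\,d\mu_E(x_E).$$
Disintegration thus turns $K$ paired directions into $K^2$ paired vectors, which generally leave $E$ and $F$.

We represent the two subspaces and their pairing by matrices $U,V\in\mathcal B_K$ with columns $u_a$ and $v_a$. Their *overlap* is
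$$\theta(U,V)=\langle V,CU\rangle/K .$$

**Definition 2.** Let $Z(U)$ be the $d\times K^2$ matrix with columns $d^{-1/2}T(\cdot,u_a,u_b)$, for $1\le a,b\le K$. Define $Z'(V)$ from $T'$ in the same way. The *detour* of $(U,V)$ is the pair
$$U^+=\operatorname{clip}\big(Z(U)/30\big),\qquad V^+=\operatorname{clip}\big(Z'(V)/30\big).$$

### 3.2 Properties

For $d\times d$ matrices, put
$$\Lambda(A_1,A_2,A_3)=\langle T',(A_1\otimes A_2\otimes A_3)T\rangle .$$
Define the matrix $R(M)$ by $\langle H,R(M)\rangle=\Lambda(H,M,M)$ for all $H$.

**Proposition 1.** *There is an absolute constant $c_1$ such that, for any contraction $C$, the following statements hold together with probability at least $1-ce^{-d}$.*

*(a) For all $K\le\sqrt d$ and all $U,V\in\mathcal B_K$,*
$$\theta(U^+,V^+)\ge \frac r{900}\,\theta(U,V)^2-\frac{c_1}{\sqrt K}.$$

*(b) For every contraction $M$, $\ \|R(M)-\langle M,C\rangle^2C\|_F\le cd^2$.*

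*(c) We have $\big\|R(C)-\|C\|_F^4\,C\big\|\le cd^{3/2}$ and, for all matrices $M,M'$,*
$$\|R(M)-R(M')\|\le cd\,(\|M\|_F+\|M'\|_F)\,\|M-M'\|_F .$$

*Proof.* See Appendix A.1.

The bounds are uniform, so they apply to subspaces computed from the same tensors. By (a), a detour squares the quantity $\theta K^{1/4}$, up to constants. We therefore need one pair for which this quantity is large.

### 3.3 Closed-form starting subspaces

Let $k\ge3$ be odd and put $m=(3k-1)/2$. Take a cycle on $k$ vertices, attach a free half-edge (the *root*) to one vertex, and add a perfect matching of the other vertices. The result is a connected rooted multigraph with $m$ edges and three half-edges at each vertex. An isomorphism of such graphs is a bijection of half-edges that preserves vertices, edges and the root.

Let $\mathcal G_k$ contain one graph from each isomorphism class. There are $(k-2)!!$ matchings. Each member of a class is determined by a directed Hamiltonian cycle starting at the root of a fixed representative, and there are at most $2^k$ such cycles. Hence
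$$|\mathcal G_k|\ge 2^{-k}(k-2)!!\ge(k/c)^{k/2}.\tag{4}$$

Let $G\in\mathcal G_k$ have $a_G$ automorphisms. Define $u_G\in\mathbb R^d$ by
$$(u_G)_i=(a_Gd^{m+1})^{-1/2}\sum_{\ell}\ :\!\prod_{w}T_{\ell(w)}\!:\ .\tag{5}$$
Here $\ell$ labels the edges by $\{1,\dots,d\}$ and the root by $i$, the product is over vertices, and $\ell(w)$ is the triple of labels at $w$. Define $v_G$ from $T'$ by the same formula. For fixed $k$, each vector takes $O(d^{m+1})$ operations to compute.

**Proposition 2.** *Fix $k$ and $G,H\in\mathcal G_k$. Each of the variables*
$$\langle u_G,u_H\rangle-\mathbf 1_{G=H},\qquad\langle v_G,v_H\rangle-\mathbf 1_{G=H},\qquad\langle v_H,Cu_G\rangle-r^{m+1}\mathbf 1_{G=H}$$
*has second moment $O_k(1/d)$, uniformly in $C$.*

*Proof.* See Appendix A.2.

The overlap of these directions decreases exponentially in $k$, while their number grows faster than exponentially. This is why every positive correlation suffices.

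### 3.4 From subspaces to the whole space

Put $\kappa=\alpha/1800$. Choose an odd $k$ such that
$$K_*:=\lfloor|\mathcal G_k|^{1/2}\rfloor\ \ge\ \max\Big\{2^{100},\ c_1^{10},\ \big(2/(\kappa\alpha^{m+1})\big)^5\Big\}.\tag{6}$$
The last term equals $3600^5\alpha^{-15(k+1)/2}$, so (4) allows $k=O(\alpha^{-30})$.

For $d\ge K_*$, let $L$ be the largest integer with $K_*^{2^L}\le d$. Set $K_0=\lfloor d^{2^{-L}}\rfloor$ and $K_t=K_0^{2^t}$. Since $\lfloor x\rfloor\ge x^{0.99}$ for $x\ge2^{100}$,
$$K_*\le K_0<K_*^2\le|\mathcal G_k|,\qquad d^{0.99}\le K_L\le d.\tag{7}$$

**Algorithm.**

1. Fix $K_0$ graphs in $\mathcal G_k$. Set $U_0=\operatorname{clip}([u_G]_G)$ and $V_0=\operatorname{clip}([v_G]_G)$.
2. For $0\le t<L$, set $(U_{t+1},V_{t+1})=(U_t^+,V_t^+)$.
3. Set $M_0=V_LU_L^\top$. Let $M_1$ be an orthogonal polar factor of $R(M_0)$, and set $M_2=R(M_1)/\|R(M_1)\|_F$.
4. Return $\widehat C=R(M_2)/\|R(M_2)\|_F^{2/3}$.

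**Theorem 1.** *Fix $\alpha\in(0,1]$. Let $T,T'$ be $C$-correlated, where $C$ is an unknown contraction with $\|C\|_F^2\ge\alpha d$. The algorithm runs in time $d^{O(\alpha^{-30})}$ and, with probability $1-O(1/d)$,*
$$\|\widehat C-C\|=O(d^{-1/2}).$$
*The bounds are uniform in $C$. In particular, for every fixed $\rho\in(0,1]$, the rotation in (1) can be recovered in polynomial time with error $O(d^{-1/2})$ in operator norm.*

*Proof.* See Appendix A.3.

### 3.5 Can the correlation tend to zero?

The algorithm also tests for correlation. The proof of Theorem 1 shows that $\|R(M_1)\|_F$ has order $d^{5/2}$ under (2). For independent tensors it is at most $cd^2$, by Proposition 1(b) with $C=0$. The next statement shows that polynomials of bounded degree cannot separate the two cases when $\rho\to0$.

**Proposition 3.** *Let $\mathbb E_1$ refer to (1) with $Q$ Haar distributed, and $\mathbb E_0$ to independent standard tensors. Every polynomial $f(T,T')$ of degree at most $D$ satisfies*
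$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0(f)\sum_{1\le k\le D/2}(128\rho^4k)^{k/2}.$$
*The sum tends to zero when $D\rho^4\to0$.*

*Proof.* See Appendix A.4.

## 4 Illustration: shuffled regression

Let $(x_i,y_i)_{i\le n}$ be i.i.d. jointly Gaussian pairs in $\mathbb R^p\times\mathbb R^q$. Their mean and covariance are unknown, and the marginal covariances $\Sigma_x,\Sigma_y$ are invertible. We observe the $x_i$ in order and the $y_i$ in an arbitrary unknown order.

The canonical correlations $\rho_j$ are the singular values of
$$C=\Sigma_y^{-1/2}\operatorname{Cov}(y,x)\,\Sigma_x^{-1/2}.$$
The mutual information of a pair is $\mathcal I=-\frac12\sum_j\log(1-\rho_j^2)$.

**Theorem 2.** *Fix $\alpha,\varepsilon\in(0,1)$. Suppose that $d=\max(p,q)=o(n^{1/6})$ and $\sum_j\rho_j^2\ge\alpha d$. Assume one of the following:*

*(a) $d\ge c_2\alpha^{-2}\log n$, where $c_2$ is a sufficiently large absolute constant;*

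*(b) $\max_j\rho_j\le1-\varepsilon$ and $\mathcal I\ge(2+\varepsilon)\log n$.*

*Then a randomized algorithm recovers the permutation exactly, with probability $1-o(1)$, in time $O(n^3)+d^{O(\alpha^{-30})}$.*

*Proof.* See Appendix B.

The algorithm applies Theorem 1 to the third moments of the two whitened samples, and then solves one assignment problem. Moments do not depend on the order of the rows, a fact already used for shuffled regression by Abid et al. (2017).

For $Y=\Pi XB+\sigma W$ with standard Gaussian $X$ and $W$, let $b_j$ be the singular values of $B$. Then
$$\rho_j^2=\frac{b_j^2}{b_j^2+\sigma^2},\qquad\mathcal I=\tfrac12\log\det\big(I+B^\top B/\sigma^2\big).$$
The hypothesis on $\sum_j\rho_j^2$ therefore holds whenever $\Omega(d)$ singular values exceed a fixed multiple of $\sigma$, however small.

The constant 2 in (b) is optimal. When the nonzero $\rho_j$ all equal one constant and their number tends to infinity, exact recovery is impossible for $\mathcal I\le(2-\varepsilon)\log n$, even if the joint law is known (Dai et al., 2019).

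The hypothesis on $\sum_j\rho_j^2$ complements the lower bounds of Li (2025). For $B$ with orthonormal columns, it says that $q=\Omega(p)$ and $\sigma=O(1)$. Li shows that polynomials of bounded degree fail to detect the correlation when $q=o(p)$, and also when $q=p$ and $\sigma\to\infty$.

## 5 Discussion

Two subspaces of bounded dimension, each computed from one tensor, suffice to start a sequence of detours that recovers the whole hidden map. Only $O(\log\log d)$ detours are needed, and their cost is a fixed polynomial in $d$. The large exponent comes from the starting subspaces. We have not optimized it, and the algorithm is not practical as stated. Proposition 3 suggests that the exponent must grow as the correlation decreases, but it concerns only polynomial tests.

Our starting directions require a tensor of odd order with the same map acting on every mode. The action of three independent rotations has a sign symmetry that excludes vectors such as (5), and it is not covered here. In Theorem 2, the restriction $d=o(n^{1/6})$ comes from the Gaussian approximation of the moments. Regression with a single response and many covariates is also outside our results.

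## References

- A. Abid, A. Poon, J. Zou. Linear regression with shuffled labels. arXiv:1705.01342, 2017.
- M. Agrawal, N. Saxena. Equivalence of F-algebras and cubic forms. STACS, 2006.
- C. Bonet, N. Courty, F. Septier, L. Drumetz. Subspace detours meet Gromov–Wasserstein. arXiv:2110.10932, 2021.
- T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Related Fields 178, 2020.
- P. Bürgisser, M. L. Doğan, V. Makam, M. Walter, A. Wigderson. Complexity of robust orbit problems for torus actions and the abc-conjecture. CCC, 2024.
- Z. Chen, J. Grochow, Y. Qiao, G. Tang, C. Zhang. On the complexity of isomorphism problems for tensors, groups, and polynomials III: actions by classical groups. ITCS, 2024.
- J. Chizewer, S. Everett, D. Mithal, Y. Qiao. Preprint on average-case algorithms for orthogonal and unitary tensor isomorphism, 2026.
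- O. E. Dai, D. Cullina, N. Kiyavash. Database alignment with Gaussian features. AISTATS, 2019.
- J. Ding, Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677, 2023.
- S. Gong, Z. Li. The Umeyama algorithm for matching correlated Gaussian geometric models in the low-dimensional regime. arXiv:2402.15095, 2024.
- D. Hsu, K. Shi, X. Sun. Linear regression without correspondence. NeurIPS, 2017.
- D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs I: efficient algorithms. arXiv:2610.16675, 2026.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- D. Kunisky, C. Moore, A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. FOCS, 2024.
- Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. Preprint, 2025.
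- B. Muzellec, M. Cuturi. Subspace detours: building transport plans that are optimal on subspace projections. NeurIPS, 2019.
- X. Niu, T. Schramm, J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.
- A. Pananjady, M. Wainwright, T. Courtade. Denoising linear models with permuted data. ISIT, 2017.
- M. Slawski, E. Ben-David, P. Li. Two-stage approach to multivariate linear regression with sparsely mismatched data. JMLR 21, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Wang, Y. Wu, J. Xu, I. Yolou. Random graph matching in geometric models: the case of complete graphs. arXiv:2202.10662, 2022.
- H. Weyl. *The Classical Groups*. Princeton University Press, 1939.
- H. Zhang, P. Li. Optimal estimator for unlabeled linear regression. ICML, 2020.
- H. Zhang, M. Slawski, P. Li. The benefits of diversity: permutation recovery in unlabeled sensing from multiple measurement vectors. IEEE Trans. Inform. Theory 68, 2022.

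## A Subspace detours

### A.1 Proof of Proposition 1

*Part 1: two preliminary bounds.* Put
$$\Lambda^\circ(A_1,A_2,A_3)=\Lambda(A_1,A_2,A_3)-\prod_i\langle A_i,C\rangle ,$$
and let $B_i=C^\top A_i$. By Definition 1,
$$\mathbb E\Lambda=\sum_{\tau\in S_3}\operatorname{Tr}\big((B_1\otimes B_2\otimes B_3)P_\tau\big).$$
The identity contributes $\prod_i\langle A_i,C\rangle$. Each transposition contributes a term $\operatorname{Tr}B_i\operatorname{Tr}(B_jB_l)$, and each 3-cycle contributes a term $\operatorname{Tr}(B_iB_jB_l)$. Each of these five terms is at most $\sqrt d\prod_i\|A_i\|_F$ in absolute value.

Both tensors are images of one standard Gaussian vector under linear maps of norm at most $\sqrt6$. Hanson–Wright therefore gives, for fixed $A_i$ and $s\ge d$,
$$\mathbb P\Big(|\Lambda^\circ(A_1,A_2,A_3)|>c\sqrt s\prod_i\|A_i\|_F+cs\prod_i\|A_i\|\Big)\le2e^{-s}.\tag{8}$$

The unit ball of a normed space of dimension $D$ has a $1/8$-net of size at most $17^D$. For a multilinear map of at most four arguments, the supremum of its norm over the unit balls is at most twice the maximum over such nets. Indeed, replacing the arguments one at a time by net points changes the value by at most $4/8$ of the supremum. We call this the *net bound*.

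*Part 2: the overlap before clipping.* Apply (8) with $s=13dK$ to the multilinear form
$$(U,\tilde U,V,\tilde V)\longmapsto\Lambda^\circ(C,VU^\top,\tilde V\tilde U^\top)$$
on $\mathcal B_K^4$. The product of the three Frobenius norms is at most $\sqrt d\,K$, and the product of the operator norms is at most 1. By the net bound, the form is bounded by $cdK^{3/2}$ except with probability $2e^{-dK}$.

We have $\langle Z'(V),CZ(U)\rangle=\Lambda(C,VU^\top,VU^\top)/d$ and $\langle VU^\top,C\rangle=K\theta(U,V)$. Hence, uniformly in $U$ and $V$,
$$\big|\langle Z'(V),CZ(U)\rangle-rK^2\theta(U,V)^2\big|\le cK^{3/2}.\tag{9}$$

*Part 3: clipping.* On $d\times K^2$ matrices, consider the norm
$$N(Z)=\min_{Z=Z_1+Z_2}\big(\|Z_1\|+K^{-1/2}\|Z_2\|_F\big).$$
For fixed $U,\tilde U\in\mathcal B_K$, let $Z(U,\tilde U)$ have columns $d^{-1/2}T(\cdot,u_a,\tilde u_b)$. It is centred Gaussian with covariance at most $(6/d)I$. Adding an independent centred Gaussian matrix makes its entries i.i.d. with variance $6/d$. By Jensen's inequality and the standard bound on the norm of a Gaussian matrix,
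$$\mathbb EN(Z(U,\tilde U))\le\mathbb E\|Z(U,\tilde U)\|\le\sqrt{6/d}\,(\sqrt d+K)<5 .$$

As a function of the underlying standard Gaussian vector, $N(Z(U,\tilde U))$ is $\sqrt{6/(dK)}$-Lipschitz. It therefore exceeds $5+\sqrt{84}<15$ with probability at most $e^{-7dK}$. By the net bound, $N(Z(U))\le30$ for all $U\in\mathcal B_K$, except with probability $e^{-dK}$.

On this event $Z(U)/30$ lies within Frobenius distance $\sqrt K$ of a contraction, so
$$\|U^+-Z(U)/30\|_F\le\sqrt K .$$
The same argument applies to $V$. Since $\|U^+\|_F,\|V^+\|_F\le K$,
$$\Big|\langle V^+,CU^+\rangle-\frac1{900}\langle Z'(V),CZ(U)\rangle\Big|\le3K^{3/2}.$$
Combine this with (9) and divide by $K^2$. Summing the failure probabilities over $K$ proves (a).

*Part 4: the matrix $R$.* For (b), apply (8) with $s=10d^2$ to $\Lambda^\circ(H,M,\tilde M)$, where $\|H\|_F\le1$ and $\|M\|,\|\tilde M\|\le1$. The product of the Frobenius norms is at most $d$, so the net bound gives the uniform estimate $cd^2$. Take $\tilde M=M$ and maximize over $H$.

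For the first claim of (c), apply (8) with $s=7d$ to $\Lambda^\circ(vu^\top,C,C)$, where $|u|,|v|\le1$. The net bound gives $cd^{3/2}$.

For the second claim, note that $T(u,u',u'')$ has variance at most 6 when its arguments lie in the unit ball. Gaussian tails and the net bound give $\|T(u,\cdot,\cdot)\|\le c\sqrt d$ for all unit $u$, except with probability $2e^{-d}$. The same holds for $T'$. Thus, for unit $u,v$ and all $A,B$,
$$|\Lambda(vu^\top,A,B)|=\big|\operatorname{Tr}\big(T'(v,\cdot,\cdot)\,A\,T(u,\cdot,\cdot)\,B^\top\big)\big|\le cd\,\|A\|_F\|B\|_F .$$
Apply this to $(A,B)=(M-M',M)$ and to $(A,B)=(M',M-M')$, and add. ∎

### A.2 Proof of Proposition 2

It suffices to treat $\xi=\langle v_H,Cu_G\rangle$, because the other two statements are the special case $C=I$, $T'=T$. We show that
$$\mathbb E\xi^j=(r^{m+1}\mathbf 1_{G=H})^j+O_k(1/d)\qquad(j=1,2),\tag{10}$$
which implies the claim.

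*Part 1: circuits.* Take $j$ pairs, each consisting of a copy of $G$ and a copy of $H$. Join the two roots of each pair by a *bridge* carrying the matrix $C$. Expand $\mathbb E\xi^j$ by the diagram formula, and expand each covariance over $S_3$.

A term is then specified by a pairing of the vertices, with no pair inside one copy, together with a bijection between the half-edges of any two paired vertices. Call two matched half-edges a *link*. Each link carries $I$, $C$ or $C^\top$. The number of terms depends only on $k$.

Every half-edge belongs to one link and to one edge or bridge. These objects therefore form disjoint circuits. Summing over the labels gives one factor for each circuit. This factor is the trace of a product of contractions, so its absolute value is at most $d$.

A circuit without a bridge contains at least two edges, since no link joins half-edges of the same copy. There are $2jm$ edges and $j$ bridges, so there are at most $j(m+1)$ circuits. The normalizing factor in $\xi^j$ is $(a_Ga_H)^{-j/2}d^{-j(m+1)}$. Terms with fewer than $j(m+1)$ circuits thus contribute $O_k(1/d)$ in total.

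*Part 2: the leading terms.* In a term with $j(m+1)$ circuits, each bridge forms a circuit with a single link, and every other circuit contains exactly two edges. In particular, the two roots of each pair are linked, so the root vertices are paired.

If two vertices are paired, their half-edges are linked. The two-edge circuits then force the opposite half-edges to be linked, and so the neighbouring vertices are paired as well. By connectedness, the links define an isomorphism from $G$ to $H$ within each of the $j$ pairs.

Conversely, every choice of $j$ isomorphisms gives one leading term. Each of its circuits contributes $\operatorname{Tr}(C^\top C)=rd$. There are $a_G^j$ choices if $G=H$, and none otherwise. This proves (10). ∎

### A.3 Proof of Theorem 1

*Part 1: the starting pair.* The number $K_0$ is bounded in terms of $\alpha$. Apply Chebyshev's inequality to the variables of Proposition 2, with a small tolerance depending only on $\alpha$. With probability $1-O(1/d)$, both starting matrices have Gram matrix close to the identity, so clipping changes them little, and
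$$\theta_0:=\theta(U_0,V_0)\ge\alpha^{m+1}/2 .$$
By (6) and (7), $\kappa\theta_0\ge K_0^{-1/5}$. From now on we also assume the conclusions of Proposition 1.

*Part 2: the detours.* Write $\theta_t=\theta(U_t,V_t)$. Suppose that $\kappa\theta_t\ge K_t^{-1/5}$ for some $t<L$. Then $K_t\le\sqrt d$, and by (6),
$$\kappa\theta_t^2\ge K_t^{-2/5}\ge c_1K_t^{-1/2}.$$
Proposition 1(a) gives
$$\theta_{t+1}\ge2\kappa\theta_t^2-c_1K_t^{-1/2}\ge\kappa\theta_t^2 .$$
Hence $\kappa\theta_{t+1}\ge(\kappa\theta_t)^2\ge K_{t+1}^{-1/5}$. By induction and (7), the contraction $M_0$ satisfies
$$a:=\langle M_0,C\rangle=K_L\theta_L\ge K_L^{4/5}\ge d^{0.79}.$$

*Part 3: the direction of $C$.* By Proposition 1(b), $R(M_0)=a^2C+E_0$ with $\|E_0\|_F\le cd^2$. The polar factor $M_1$ maximizes $\langle\cdot,R(M_0)\rangle$ over all contractions. Comparing it with $C$ and using $\|M_1-C\|_F\le2\sqrt d$, we obtain, for large $d$,
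$$\langle M_1,C\rangle\ge\|C\|_F^2-cd^{5/2}/a^2\ge\alpha d-cd^{0.92}\ge\alpha d/2 .$$

A second use of Proposition 1(b) shows that $R(M_1)=\langle M_1,C\rangle^2(C+E_1)$ with $\|E_1\|_F=O(1)$. Writing $\bar C=C/\|C\|_F$, we get
$$\|M_2-\bar C\|_F\le2\|E_1\|_F/\|C\|_F=O(d^{-1/2}).$$

*Part 4: the operator norm and the scale.* The map $R$ is homogeneous of degree two. Proposition 1(c) therefore gives
$$\|R(M_2)-R(\bar C)\|=O(\sqrt d),\qquad\big\|R(\bar C)-\|C\|_F^2\,C\big\|=O(\sqrt d).$$
Thus $R(M_2)=\|C\|_F^2(C+E_2)$ with $\|E_2\|=O(d^{-1/2})$. In particular $\|E_2\|_F=O(1)$, so
$$\|R(M_2)\|_F=\|C\|_F^3\big(1+O(d^{-1/2})\big).$$
It follows that $\widehat C=(1+O(d^{-1/2}))(C+E_2)$, which is the stated bound.

Step 1 of the algorithm costs $O(d^{m+1})$ operations, with $m=O(\alpha^{-30})$. The other steps cost a fixed polynomial in $d$. ∎

### A.4 Proof of Proposition 3

Let $\mathcal H_k$ be the $k$-th Hermite space of a standard tensor. Averaging over $O(d)$ defines the orthogonal projection $\mathsf P_k$ onto its invariant elements. For $h\in\mathcal H_k$ and $h'\in\mathcal H_l$, the diagram formula gives
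$$\mathbb E_1[h(T)h'(T')]=\mathbf 1_{k=l}\,\rho^k\langle h,\mathsf P_kh'\rangle .$$
Expand $f-\mathbb E_0f$ in an orthonormal basis of such products. By Cauchy–Schwarz,
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0(f)\sum_{1\le k\le D/2}\rho^{2k}\operatorname{rank}\mathsf P_k .$$

Taking the part of top degree identifies the range of $\mathsf P_k$ with the invariant homogeneous polynomials of degree $k$. By the first fundamental theorem for $O(d)$ (Weyl, 1939), these are spanned by the complete contractions of $k$ copies of $T$. Such contractions are indexed by unlabelled cubic multigraphs on $k$ vertices, with loops allowed.

A component with $j$ vertices is specified by a spanning tree and a pairing of the remaining $j+2$ half-edges. There are at most $4^j$ trees and at most $(j+1)!!\le(2k)^{j/2}$ pairings. There are at most $2^k$ lists of component sizes. Hence $\operatorname{rank}\mathsf P_k\le8^k(2k)^{k/2}=(128k)^{k/2}$. ∎

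## B Shuffled regression: proof of Theorem 2

Under either hypothesis we have $\log n=O(d)$. In case (b), this is because $\mathcal I=O(d)$. We index the data so that the true permutation is the identity.

*Part 1: whitening.* Centre and whiten each sample with its empirical mean and covariance. Then rotate the two samples by independent Haar matrices, and call the results $\hat x_i$ and $\hat y_i$.

Let $\xi_i$ and $\eta_i$ be the data standardized with the true means and covariances. Let $\bar\xi$ and $S$ be the empirical mean and covariance of the $\xi_i$. Empirical whitening produces $S^{-1/2}(\xi_i-\bar\xi)$ up to a common orthogonal factor. After the Haar rotation, this factor is independent of the data. We condition on the two factors and absorb them into $\xi_i$, $\eta_i$ and $C$, which leaves the $\rho_j$ unchanged. We may thus assume that
$$\hat x_i=S^{-1/2}(\xi_i-\bar\xi),\qquad\mathbb E[\eta_i\xi_i^\top]=C,$$
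with the corresponding formula for $\hat y_i$.

Second moments give $|\bar\xi|=O_{\mathbb P}(\sqrt{d/n})$ and $\|S-I\|_F=O_{\mathbb P}(d/\sqrt n)$. Gaussian tails then give
$$\max_i|\xi_i|=O_{\mathbb P}(\sqrt d),\qquad\max_i|\hat x_i-\xi_i|=o_{\mathbb P}(\sqrt d).\tag{11}$$
The same estimates hold for the second sample.

*Part 2: third moments.* Put
$$T_X=n^{-1/2}\sum_i\hat x_i^{\otimes3},\qquad H_X=n^{-1/2}\sum_i:\!\xi_i^{\otimes3}\!:\,,$$
and define $T_Y$ and $H_Y$ similarly. With $\operatorname{Sym}=\Gamma/6$, we have $:\!\xi^{\otimes3}\!:\ =\xi^{\otimes3}-3\operatorname{Sym}(\xi\otimes I)$. Expanding around the empirical mean yields
$$T_X=(S^{-1/2})^{\otimes3}\Big(H_X-3\sqrt n\operatorname{Sym}\big(\bar\xi\otimes(S-I)\big)-\sqrt n\,\bar\xi^{\otimes3}\Big).$$
Since $|H_X|=O_{\mathbb P}(d^{3/2})$, it follows that $|T_X-H_X|=O_{\mathbb P}(d^{5/2}/\sqrt n)=o_{\mathbb P}(1)$. The same holds for $T_Y$.

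By the diagram formula, $(H_X,H_Y)$ has the covariance of a $C$-correlated pair. This covariance has norm at most 12 and rank $D\le2d^3$. Whiten one summand on the range of the covariance, and call the result $\zeta\in\mathbb R^D$. Every linear function of $\zeta$ is a cubic Gaussian polynomial. By hypercontractivity and Cauchy–Schwarz, $\mathbb E[\zeta\zeta^\top|\zeta|^2]\preceq cD\,I$.

The right side of (3) is therefore at most $cD/\sqrt n=o(1)$. Undoing the whitening, we can couple the data with a $C$-correlated pair $(T,T')$ so that
$$|T_X-T|+|T_Y-T'|=o_{\mathbb P}(1).\tag{12}$$

*Part 3: estimating $C$.* Draw independent standard tensors $W$ and $W'$. The total variation distance between two translates of the law of $(W,W')$ is at most a constant times the distance between their centres. By (12), the law of
$$\Big(\frac{T_X+W}{\sqrt2},\ \frac{T_Y+W'}{\sqrt2}\Big)$$
is within $o(1)$ in total variation of the law of $\big((T+W)/\sqrt2,\,(T'+W')/\sqrt2\big)$. The latter pair is $2^{-1/3}C$-correlated.

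Run the algorithm of Theorem 1 on the displayed pair with parameter $\alpha/2$, and multiply its output by $2^{1/3}$. With probability $1-o(1)$, this gives $\widehat C$ with $\|\widehat C-C\|=O(d^{-1/2})$.

*Part 4: the assignment.* In case (a), put $A=C$. In case (b), put $A=C(I-C^\top C)^{-1}$. Define $\widehat A$ from $\widehat C$ by the same formula. In both cases $\|A\|=O(1)$ and $\|\widehat A-A\|=o_{\mathbb P}(1)$.

The algorithm returns a permutation $\pi$ maximizing $\sum_i\langle\hat y_{\pi(i)},\widehat A\hat x_i\rangle$. This assignment problem and the computation of the moments take $O(n^3)$ operations.

Let $s_{ij}=\langle\eta_j,A\xi_i\rangle$. By (11), there is a deterministic sequence $\delta_n\to0$ such that, with probability $1-o(1)$,
$$\max_{i,j}\big|\langle\hat y_j,\widehat A\hat x_i\rangle-s_{ij}\big|\le\delta_nd.\tag{13}$$

In case (a), Hanson–Wright and a union bound give, with probability $1-o(1)$,
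$$\max_{i,j}\big|s_{ij}-\|C\|_F^2\mathbf 1_{i=j}\big|\le c\big(\sqrt{d\log n}+\log n\big)\le\alpha d/4 .$$
By (13), each diagonal score is then the unique largest score in its row. This proves (a).

*Part 5: the sharp threshold.* For (b), we use the cycle bound of Dai et al. (2019), whose proof we include. For a cycle $(i_1,\dots,i_h)$ with $h\ge2$ and indices taken modulo $h$, put
$$\Delta=\sum_l(s_{i_{l-1}i_l}-s_{i_li_l}).$$
We claim that
$$\mathbb Ee^{\Delta/2}\le e^{-h\mathcal I/2}.\tag{14}$$

In singular bases of $C$, the expectation factors over the coordinates. In one coordinate, write $\eta=\rho\xi+\omega z$, where $\omega=\sqrt{1-\rho^2}$ and $z$ is an independent standard Gaussian. Put $w_l=\xi_{i_l}-\xi_{i_{l-1}}$. The contribution of this coordinate to $\Delta$ is
$$-\frac{\rho^2}{2\omega^2}|w|^2-\frac\rho\omega\langle w,z\rangle .$$
Integrating first over $z$, and then diagonalizing the quadratic form $|w|^2$, gives the factor
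$$\mathbb E\exp\Big(-\frac{\rho^2|w|^2}{8\omega^2}\Big)=\prod_{l=0}^{h-1}\frac{\omega}{\sqrt{\omega^2+\rho^2\sin^2(\pi l/h)}} .$$
Let $a=(1+\omega)/2$ and $b=(1-\omega)/2$. The $l$-th denominator equals $|a-be^{2\pi\mathrm il/h}|$, so the product of the denominators is
$$a^h-b^h\ge(a^2-b^2)^{h/2}=\omega^{h/2}.$$
The factor is thus at most $\omega^{h/2}$. Multiplying over the coordinates proves (14).

Suppose that (13) holds and that some maximizer $\pi$ differs from the identity. Then one of its cycles, of some length $h\ge2$, has $\Delta\ge-2h\delta_nd$. By (14) and Markov's inequality, such a cycle exists with probability at most
$$\sum_{h\ge2}\exp\big(h(\log n+\delta_nd-\mathcal I/2)\big).$$
Since $\mathcal I\ge\frac12\sum_j\rho_j^2\ge\alpha d/2$, we have $\delta_nd=o(\mathcal I)$. The hypothesis $\mathcal I\ge(2+\varepsilon)\log n$ then bounds the sum by $\sum_{h\ge2}n^{-\varepsilon h/3}$ for large $n$, which tends to zero. ∎
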